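# The contraction factor of the fixed-point method measures the distance between Tikhonov regularization and LSQR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bazán, Cunha and Borges proposed two methods for ill-posed problems with unknown noise level. One is Tikhonov regularization at a fixed point of $\phi(\lambda)=\|r_\lambda\|/\|x_\lambda\|$. The other is LSQR stopped at a local minimum of $\|r_k\|\,\|x_k\|$. We determine how far apart the two solutions are in exact arithmetic. If $\lambda$ is a fixed point and $q=\phi'(\lambda)$, the relative distance from $x_\lambda$ to the nearest LSQR iterate, measured jointly in solution and residual, lies between $\sqrt q/4$ and $\sqrt q$. No assumption on the singular values or the noise is needed, and the upper bound is sharp. If $q\le 1/30$ and the discrete L-curve has a point on each leg of the corner, in a sense made precise below, then the stopping test is met between these points, and every iterate that meets it there is within $(1+8q)\sqrt q$ of $x_\lambda$. The results carry over to general-form regularization through the standard-form transformation.

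KEY WORDS: Tikhonov regularization, LSQR, Fixed-point method, L-curve, Stieltjes strings

## 1 Introduction

We consider a discrete ill-posed problem $\min\|b-Ax\|$, where $A\in\mathbb R^{m\times n}$, $b$ is contaminated by noise of unknown size, $A^Tb\neq0$, and $\|\cdot\|$ is the 2-norm. The Tikhonov solution $x_\lambda$, $\lambda>0$, minimizes

$$J_\lambda(x)=\|b-Ax\|^2+\lambda^2\|x\|^2 .$$

Put $r_\lambda=b-Ax_\lambda$. Regińska's rule [1], with exponent one, selects a local minimizer of $\|r_\lambda\|\,\|x_\lambda\|$. Bazán [2] computes it by the fixed-point (FP) iteration

$$\lambda_{j+1}=\phi(\lambda_j),\qquad \phi(\lambda)=\|r_\lambda\|/\|x_\lambda\| ,$$

and the GKB-FP algorithm [3] does the same on problems projected by Golub–Kahan bidiagonalization (GKB).

Bazán, Cunha and Borges [4] extended GKB-FP to general-form regularization. They also proposed an alternative that involves no Tikhonov problem. It computes the LSQR iterates $x_k$ [5], which minimize $\|b-Ax\|$ over $\mathcal K_k=\mathcal K_k(A^TA,A^Tb)$, and stops at the first local minimum of

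$$\Psi_k=\|r_k\|\,\|x_k\|,\qquad r_k=b-Ax_k ;$$

see also [6]. The two methods produce almost equal errors in the experiments of [4]. This suggests a question: *how far apart are the two computed solutions, and what governs the distance?*

The available comparisons do not answer it. Theorem 4.1 of [4] compares $x_k$ with the truncated SVD solution. Its bound is never below $\sigma_{k+1}/\sigma_k$, so it is small only at a gap in the singular values. Jia [7] develops the comparison with the SVD under assumptions on their decay. The theory of Nemirovskii [8], see also Hanke [9], gives convergence rates under source conditions when the noise level is known. Hucker, Reiß and Stark [10] bound the prediction risk of conjugate gradients by that of ridge regression, up to a factor depending on the spectrum. Gerth and Soodhalter [11] express the projected Tikhonov solution as a filtered LSQR iterate in the Lanczos basis. We know of no earlier two-sided estimate for the distance between the solutions themselves.

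In this paper we show that the distance is governed by the local contraction factor $q=\phi'(\lambda)$ of the FP iteration. At a fixed point $\lambda$ define

$$d(x)=\left(\frac{\|x-x_\lambda\|^2}{\|x_\lambda\|^2}+\frac{\|A(x-x_\lambda)\|^2}{\|r_\lambda\|^2}\right)^{1/2}. \tag{1}$$

We prove that, for all $A$ and $b$,

$$\tfrac14\sqrt{\phi'(\lambda)}\;\le\;\min_k d(x_k)\;\le\;\sqrt{\phi'(\lambda)} . \tag{2}$$

Thus some LSQR iterate is close to $x_\lambda$ in the sense of (1) if and only if the FP iteration contracts strongly at $\lambda$. We then show that, for $q\le1/30$ and under explicit conditions on two points of the discrete L-curve, the stopping test applied between those points attains the upper bound within a factor $1+8q$. Exact arithmetic is assumed throughout.

Our tool is the classical correspondence between Jacobi matrices and strings carrying point masses [12]. The underlying relation between LSQR and Craig's method is also known [5, 13]. For strings and Jacobi matrices, the Weyl function is determined up to a universal factor by a truncated problem [14, 15]. Estimates of that type correspond here to the size of $J_\lambda(x_\lambda)$. Inequality (2) concerns the gap $\min_kJ_\lambda(x_k)-J_\lambda(x_\lambda)$, which can be arbitrarily smaller.

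The paper is organized as follows. Section 2 describes both methods on a string. Section 3 proves (2), together with a version valid for every $\lambda>0$. Section 4 treats the stopping rule and general-form regularization. Examples showing sharpness are in Section 5, and conclusions in Section 6.

## 2 GKB as a string

Let $M=A^TA+\lambda^2I$ and $\|y\|_\lambda^2=y^TMy$, so that

$$J_\lambda(x)=J_\lambda(x_\lambda)+\|x-x_\lambda\|_\lambda^2 . \tag{3}$$

Let $c_i$ be the coefficients of $b$ in an orthonormal eigenbasis of $AA^T$, with eigenvalues $\sigma_i^2\ge0$, and put $\theta_i=\lambda^2/(\sigma_i^2+\lambda^2)$. We use the following functions of $\lambda$:

$$
\begin{aligned}
R&=\|r_\lambda\|^2=\sum c_i^2\theta_i^2,\\
N&=\lambda^2\|x_\lambda\|^2=\sum c_i^2\theta_i(1-\theta_i),\\
Q&=\lambda^4x_\lambda^TM^{-1}x_\lambda=\sum c_i^2\theta_i^2(1-\theta_i).
\end{aligned}\tag{4}
$$

Since $x_\lambda'=dx_\lambda/d\lambda=-2\lambda M^{-1}x_\lambda$, differentiation gives

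$$\|\lambda x_\lambda'\|_\lambda^2=\lambda\frac{dR}{d\lambda}=-\lambda^3\frac{d\|x_\lambda\|^2}{d\lambda}=4Q,\qquad 
\frac{\lambda\phi'(\lambda)}{\phi(\lambda)}=2Q\Big(\frac1R+\frac1N\Big). \tag{5}$$

In particular, at a fixed point,

$$R=N,\qquad q=\phi'(\lambda)=4Q/R,\qquad d(x)^2=\|x-x_\lambda\|_\lambda^2/R . \tag{6}$$

Let $\ell\ge1$ be the dimension of the largest Krylov subspace $\mathcal K_k$. The iterates are $x_0=0,\dots,x_\ell=A^\dagger b$, and $\mathcal K_\ell$ contains $x_\lambda$ and $M^{-1}x_\lambda$.

Appending a zero row to $A$ and a nonzero entry to $b$ adds a constant to $J_\lambda$ and leaves $x_k$, $x_\lambda$, $Q$ and $\|\cdot\|_\lambda$ unchanged. In constructing the string we may therefore assume $b\notin\mathcal R(A)$. GKB then gives

$$b=\beta_1U_{k+1}e_1,\qquad AV_k=U_{k+1}B_k,\qquad k\le\ell .$$

Here $U_{k+1}$ and $V_k=[v_1,\dots,v_k]$ have orthonormal columns. The matrix $B_k\in\mathbb R^{(k+1)\times k}$ is lower bidiagonal, with positive diagonal $\alpha_1,\dots,\alpha_k$ and positive subdiagonal $\beta_2,\dots,\beta_{k+1}$. Define

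$$\zeta_0=-1,\quad \zeta_{j}=-\frac{\beta_{j}}{\alpha_{j}}\zeta_{j-1}\ \ (1\le j\le \ell),\qquad t_0=0,\quad t_{j+1}=t_j+\frac1{\beta_{j+1}^2\zeta_j^2}\ \ (0\le j\le\ell). \tag{7}$$

The *string* is the interval $[0,t_{\ell+1}]$ with a mass $\zeta_j^2$ at each node $t_j$, $1\le j\le\ell$. Conversely, any increasing nodes and positive masses determine positive $\alpha_j,\beta_j$ through (7). They therefore arise from the problem $A=B_\ell$, $b=\beta_1e_1$.

Let $\mathcal G$ consist of the continuous functions on the string that are linear between nodes and vanish at $t_{\ell+1}$. For $g\in\mathcal G$ put $x[g]=\sum_{j=1}^\ell\zeta_jg(t_j)v_j$. Integrals without limits are over the whole string.

**Lemma 2.1.** *For $g\in\mathcal G$,*

$$\|x[g]\|^2=\sum_{j=1}^\ell\zeta_j^2g(t_j)^2,\qquad \|g(0)b-Ax[g]\|^2=\int g'(t)^2\,dt . \tag{8}$$

*Moreover, $x_k=x[h_k]$ with $h_k(t)=(1-t/t_{k+1})_+$, and*

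$$s_k:=\|r_k\|^2=\frac1{t_{k+1}},\qquad 
S_k:=\operatorname{trace}(B_k^TB_k)^{-1}=\sum_{j\le k}\zeta_j^2t_j\Big(1-\frac{t_j}{t_{k+1}}\Big), \tag{9}$$

*where $S_0=0$.*

**Proof:** The first identity in (8) is immediate. By (7), the coefficient of $Ax[g]-g(0)b$ along column $j+1$ of $U_{\ell+1}$ is $\beta_{j+1}\zeta_j\,(g(t_j)-g(t_{j+1}))$, for $0\le j\le\ell$. Squaring and summing gives the second identity.

We have $x[g]\in\mathcal K_k$ exactly when $g$ vanishes on $[t_{k+1},t_{\ell+1}]$. Among such functions with $g(0)=1$, the integral in (8) is least for $h_k$, and its value is $1/t_{k+1}$.

Finally, the $j$-th diagonal entry of $(B_k^TB_k)^{-1}$ is $\max_y y_j^2/\|B_ky\|^2$. By (8), this is the maximum of $\zeta_j^2g(t_j)^2/\int g'^2$ over functions vanishing at $0$ and from $t_{k+1}$ on. That maximum is $\zeta_j^2t_j(1-t_j/t_{k+1})$. □

The lemma shows that $\|r_k\|$ decreases and $\|x_k\|$ increases with $k$, as is well known. It also gives

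$$J_\lambda(x_k)=F(s_k),\qquad F(s)=s+\lambda^2\sum_{j=1}^\ell\zeta_j^2(1-st_j)_+^2,\qquad F'(s_k)=1-2\lambda^2S_k . \tag{10}$$

The function $F$ is convex, continuously differentiable, and quadratic between consecutive $s_k$.

**Corollary 2.1.** *If $0<k<\ell$ and $J_\lambda(x_k)\le J_\lambda(x_{k\pm1})$, then $J_\lambda(x_k)\le J_\lambda(x_j)$ for every $j$.*

**Proof:** The numbers $J_\lambda(x_j)$ are the values of a convex function along a strictly decreasing sequence. □

We next describe $x_\lambda$. Replacing $A$ by $A/\lambda$ multiplies $x_k$ and $x_\lambda$ by $\lambda$, and preserves $Q$ and the values of the Tikhonov functional at these vectors. So it suffices to take $\lambda=1$. We write $[g']_j$ for the jump of $g'$ at $t_j$.

**Lemma 2.2.** *Let $\lambda=1$. Then $x_\lambda=x[f]$, where $f$ is the unique function in $\mathcal G$ with*

$$f(0)=1,\qquad [f']_j=\zeta_j^2f(t_j),\quad 1\le j\le\ell. \tag{11}$$

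*It is convex, strictly decreasing, and positive on $[0,t_{\ell+1})$. Put $p=-f'$ and $\nu(t)=\sum_{t<t_j\le t_\ell}\zeta_j^2f(t_j)^2$. Then, between nodes,*

$$f(t)p(t)=\int_t^{t_{\ell+1}}p^2+\nu(t). \tag{12}$$

*Furthermore,*

$$J_\lambda(x_\lambda)=p(0+),\qquad Q=\int\frac{\nu^2}{f^2}\,dt . \tag{13}$$

**Proof:** By (8), the equations (11) are the normal equations of the strictly convex Tikhonov problem. Solve them backwards from the right end. If $f(t_\ell)=0$, then $f\equiv0$, which is impossible. Otherwise $f$ keeps the sign of $f(t_\ell)$ and $f'$ keeps the opposite sign. Since $f(0)=1$, we get $f>0$, $f'<0$ and $[f']_j>0$.

Integration by parts gives (12), and letting $t\downarrow0$ gives the first part of (13).

Write $M^{-1}x_\lambda=x[g]$ with $g(0)=0$. By (8), $[g']_j=\zeta_j^2(g(t_j)-f(t_j))$. The Wronskian $fg'-f'g$ is constant between nodes, vanishes on the last interval, and jumps by $-\zeta_j^2f(t_j)^2$ at $t_j$. Hence it equals $\nu$, and $(g/f)'=\nu/f^2$. Therefore

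$$Q=\sum_j\zeta_j^2f(t_j)g(t_j)=\sum_j\zeta_j^2f(t_j)^2\int_0^{t_j}\frac{\nu}{f^2}\,dt=\int\frac{\nu^2}{f^2}\,dt. \qquad □$$

## 3 Distance from the Tikhonov solution to the LSQR iterates

We can now state the first main result.

**Theorem 3.1.** *For every $\lambda>0$,*

$$\tfrac14\|\lambda x_\lambda'\|_\lambda\;\le\;\min_{0\le k\le\ell}\|x_k-x_\lambda\|_\lambda\;\le\;\|\lambda x_\lambda'\|_\lambda . \tag{14}$$

*In particular, (2) holds at every fixed point of $\phi$.*

The last statement follows from (5) and (6). By (3) and (5), inequality (14) is equivalent to

$$Q/4\;\le\;\min_kJ_\lambda(x_k)-J_\lambda(x_\lambda)\;\le\;4Q .$$

In both parts of the proof we take $\lambda=1$ and $b\notin\mathcal R(A)$.

### 3.1 The upper bound

We first treat a special case. The use of $S_k$ as an effective regularization parameter, and of a residual polynomial with its smallest zero removed, goes back to Nemirovskii [8].

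**Lemma 3.1.** *If $S_{\ell-1}\le1/2$, then $\min\{J_\lambda(x_{\ell-1}),J_\lambda(x_\ell)\}\le J_\lambda(x_\lambda)+4Q$.*

**Proof:** We may take $A=B_\ell$ and $b=\beta_1e_1$. Let $0<\xi_1\le\dots\le\xi_\ell$ be the squared singular values of $A$. Let $w_i$ be the squared coefficients of $b$ along the corresponding left singular vectors, and put $w_0=s_\ell$. By (4),

$$J_\lambda(x_\lambda)+4Q=w_0+\sum_{i=1}^\ell w_i\Big(\frac1{1+\xi_i}+\frac{4\xi_i}{(1+\xi_i)^3}\Big)\ \ge\ W:=w_0+\sum_{i=1}^\ell w_i\min\{1,1/\xi_i\}.$$

Indeed, the termwise inequality reduces to $(1+\xi)^2\le4$ for $\xi\le1$, and to $(1+\xi)^2\le4\xi^2$ for $\xi\ge1$. Also $J_\lambda(x_\ell)=w_0+\sum w_i/\xi_i$, which equals $W$ when $\xi_1\ge1$.

Suppose now that $\xi_1<1$. Let $\eta_1,\dots,\eta_{\ell-1}$ be the eigenvalues of $B_{\ell-1}^TB_{\ell-1}$, a principal submatrix of $A^TA$. By interlacing,

$$\sum_{i\ge2}1/\xi_i\le\sum_i1/\eta_i=S_{\ell-1}\le1/2 .$$

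Hence $\xi_i\ge2$ for $i\ge2$, and

$$u:=\xi_1\Big(\sum_i1/\eta_i+\sum_{i\ge2}1/\xi_i\Big)\in[0,\xi_1].$$

Define $\pi(\xi)=\prod_i(1-\xi/\eta_i)$ and $\tilde\pi(\xi)=\prod_{i\ge2}(1-\xi/\xi_i)$. The first is the LSQR residual polynomial, so $r_{\ell-1}=\pi(AA^T)b$. The vector $\tilde\pi(AA^T)b$ differs from $r_{\ell-1}$ by an element of $A\mathcal K_{\ell-1}$, and $r_{\ell-1}$ is orthogonal to that subspace. Thus

$$s_{\ell-1}=r_{\ell-1}^T\tilde\pi(AA^T)b=w_0+w_1\pi(\xi_1)\tilde\pi(\xi_1)\ge s_\ell+w_1(1-u),$$

where we used $\prod(1-a_i)\ge1-\sum a_i$ for $a_i\in[0,1]$.

Since $F$ is quadratic on $[s_\ell,s_{\ell-1}]$, the trapezoidal rule for $F'$ is exact there. With $S_\ell+S_{\ell-1}=(1+u)/\xi_1$, it gives

$$
\begin{aligned}
J_\lambda(x_\ell)-J_\lambda(x_{\ell-1})&=(s_{\ell-1}-s_\ell)(S_\ell+S_{\ell-1}-1)\\
&\ge\frac{w_1}{\xi_1}(1-u)(1+u-\xi_1)\\
&=\frac{w_1}{\xi_1}\big(1-\xi_1+u(\xi_1-u)\big)\ \ge\ \frac{w_1}{\xi_1}-w_1 .
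\end{aligned}
$$

Therefore $J_\lambda(x_{\ell-1})\le w_0+w_1+\sum_{i\ge2}w_i/\xi_i=W$. □

**Proof of the upper bound in Theorem 3.1:** Let $k$ be the largest index in $\{1,\dots,\ell\}$ with $S_{k-1}\le1/2$. If $k=\ell$, Lemma 3.1 applies. Otherwise $S_k>1/2$.

In that case, extend $f|_{[t_k,t_{k+1}]}$ linearly until it vanishes, at a point $c>t_{k+1}$. Form a new string on $[0,c]$ that keeps only the first $k$ masses, and mark its quantities with a tilde.

The function that equals $f$ on $[0,t_k]$ and follows this line on $[t_k,c]$ satisfies (11) for the new string, so it is $\tilde f$. By (13), the two Tikhonov problems have the same minimum value. Since $0\le\tilde\nu\le\nu$ on $[0,t_k)$ and $\tilde\nu=0$ afterwards, (13) also gives $\tilde Q\le Q$.

By (10), $\tilde F=F$ on $[s_k,\infty)$. The last two iterates of the new problem have Tikhonov values $\tilde F(s_{k-1})=F(s_{k-1})$ and $\tilde F(1/c)$. Now $\tilde F$ is convex, $\tilde F'(s_k)=1-2S_k<0$, and $1/c<s_k$. Hence $\tilde F(1/c)\ge F(s_k)$.

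Finally, $\tilde S_{k-1}=S_{k-1}\le1/2$, so Lemma 3.1 applies to the new problem. It yields

$$\min\{F(s_{k-1}),F(s_k)\}\le J_\lambda(x_\lambda)+4\tilde Q\le J_\lambda(x_\lambda)+4Q. \qquad □$$

### 3.2 The lower bound

Fix any $k$ with $0\le k\le\ell$. Put $T=t_{k+1}$, $s=1/T$ and $\delta=f-h_k$. On $(0,T)$ we have $\delta'=s-p$, and beyond $T$ we have $\delta=f$. Thus (8) and (12) give

$$D:=\|x_k-x_\lambda\|_\lambda^2=\int_0^T\delta'^2+\sum_{0<t_j<T}\zeta_j^2\delta(t_j)^2+f(T)p(T-). \tag{15}$$

We must show that $Q\le4D$. This requires a weighted inequality of Hardy type.

**Lemma 3.2.** $\displaystyle Q\le\int_0^T\delta'^2+2sf(T)$.

**Proof:** Put $\rho(t)=f(t)^{-1}\int_t^{t_{\ell+1}}p^2$. By (12) and (13), $0\le\rho\le p$ and $Q=\int(p-\rho)^2$. Since $f\rho'=-p(p-\rho)$, we have

$$\big(f(\rho-s)^2\big)'=-p\big[(p-s)^2-(p-\rho)^2\big].$$

The function $f(\rho-s)^2$ is continuous and nonnegative, and tends to zero at $t_{\ell+1}$. So for every $t$,

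$$\int_t^{t_{\ell+1}}p\,(p-\rho)^2\le\int_t^{t_{\ell+1}}p\,(p-s)^2 . \tag{16}$$

The weight $\omega=\min\{1/p,\,2/s\}$ is a positive nondecreasing step function. It is therefore a nonnegative combination of indicators of intervals $(t,t_{\ell+1})$, and (16) implies

$$\int\omega p(p-\rho)^2\le\int\omega p(p-s)^2 .$$

Using also $\omega p\le1$ and $(p-\rho)^2\le p^2$, we obtain

$$Q\le\int\big[\omega p(p-s)^2+(1-\omega p)p^2\big]dt=\int\chi(p)\,dt,\qquad
\chi(p)=\begin{cases}(p-s)^2,&p\ge s/2,\\ 2sp-3p^2,&p<s/2.\end{cases}$$

We always have $\chi(p)\le(p-s)^2$, because $(p-s)^2-(2sp-3p^2)=(2p-s)^2$. We use this bound on $(0,T)$.

For $t>T$, convexity of $f$ gives $p(t)\le(1-f(T))/T\le s$. For $0\le p\le s$ we have $\chi(p)\le2sp$. Since $\int_T^{t_{\ell+1}}p=f(T)$, the lemma follows. □

**Proof of the lower bound in Theorem 3.1:** If $f(T)=0$, then $Q\le D$ by Lemma 3.2. Suppose $f(T)>0$.

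On $[0,T]$ the function $\delta$ is convex, with $\delta(0)=0$ and $\delta(T)=f(T)$. Let $a$ be its largest zero in this interval. Then $0\le\delta'\le s$ on $(a,T)$, and $\int_a^T\delta'=f(T)$. Put

$$H=\int_a^T\delta'^2,\qquad E=f(T)p(T-).$$

All sums below run over the nodes in $(a,T)$, at which $[\delta']_j=\zeta_j^2f(t_j)$. Two integrations by parts give

$$sf(T)=H+E+\sum\zeta_j^2f(t_j)\delta(t_j), \tag{17}$$

$$\sum\zeta_j^2f(t_j)^2=f(T)\delta'(T-)-f(a)\delta'(a+)+\int_a^T(s-\delta')\delta'\ \le\ 2sf(T)-H . \tag{18}$$

Insert $f\delta\le\delta^2+f^2/4$ in (17) and apply (18). The result is

$$2sf(T)\le3H+4E+4\sum\zeta_j^2\delta(t_j)^2 .$$

Since $H\le\int_0^T\delta'^2$, Lemma 3.2 and (15) now give $Q\le4D$. □

**Remark 1:** By (5), the L-curve $(\log\|r_\lambda\|,\log\|x_\lambda\|)$ has slope $-(\phi(\lambda)/\lambda)^2$. Its signed curvature at a fixed point is therefore $K=\sqrt2(1-q)/q$. So (2) also says that the distance is comparable to $(K+\sqrt2)^{-1/2}$. Up to a factor two, $\sqrt q$ is the simple-L ratio that Kindermann and Raik [16] study as an error estimator for Tikhonov regularization.

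**Remark 2:** The factor $q$ is small whenever the usual relative error bound for $x_\lambda$ is small. Let $b=Ax^{\rm exact}+e$ and $\Theta=\lambda^2M^{-1}$. The regularization error is $E_1=\|\Theta x^{\rm exact}\|$ and the propagated noise is $E_2=\|M^{-1}A^Te\|$. At a fixed point,

$$q=4\,\frac{x_\lambda^T\Theta x_\lambda}{\|x_\lambda\|^2}\le4\,\frac{E_1+E_2}{\|x_\lambda\|},$$

because $\Theta x_\lambda=(I-\Theta)\Theta x^{\rm exact}+\Theta M^{-1}A^Te$.

## 4 The stopping rule and the fixed points

Theorem 3.1 says that an iterate at the stated distance exists. We now ask whether the stopping rule finds one. Call $k$ a *stopping index* if

$$2\le k\le\ell-1,\qquad \Psi_k\le\Psi_{k-1},\qquad \Psi_k\le\Psi_{k+1}.$$

The rule of [4] returns the smallest stopping index. As in [4], we write $\Phi_k=\|r_k\|/\|x_k\|$.

### 4.1 What a stopping index certifies

**Theorem 4.1.** *Let $k$ be a stopping index and $\hat\lambda=\Phi_k$.*

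*(a) Among all LSQR iterates, earlier and later, $x_k$ is nearest to $x_{\hat\lambda}$ in the norm $\|\cdot\|_{\hat\lambda}$.*

*(b) Let $\lambda$ be any fixed point of $\phi$, let $q=\phi'(\lambda)$, and put $\tau=\min\{\hat\lambda^2/\lambda^2,\ \lambda^2/\hat\lambda^2\}$. Then*

$$\tau(1-\tau)\le\frac{15}4\,q,\qquad d(x_k)\le\frac{3-\tau}{2\tau}\sqrt q . \tag{19}$$

*(c) If $\hat q=\hat\lambda\phi'(\hat\lambda)/\phi(\hat\lambda)<4/25$, then $\phi$ has a fixed point in $(\hat\lambda/\sqrt2,\sqrt2\,\hat\lambda)$ at which $\phi'\le4\hat q<1$.*

For small $q$, part (b) is a dichotomy: $\Phi_k/\lambda$ is either $1+O(q)$ or far from one. The proof needs the following estimates.

**Lemma 4.1.** *Let $R,N,Q$ be evaluated at an arbitrary $\lambda>0$.*

*(a) If $\|x-x_\lambda\|_\lambda^2\le4Q$, then $\|b-Ax\|^2\le R+8Q$, $\ \lambda^2\|x\|^2\le N+8Q$, and*

$$\big|\,\|b-Ax\|^2-\lambda^2\|x\|^2-(R-N)\big|\le12Q .$$

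*(b) Let $\tilde R,\tilde N,\tilde Q$ be the values at $\sqrt\kappa\,\lambda$, where $\kappa>0$. Then*

$$\tilde Q\le\max\{\kappa^2,1/\kappa\}\,Q,\qquad \tilde R+\tilde N\ge\min\{1,\kappa\}(R+N), \tag{20}$$

$$\tilde N-\tilde R\ge\kappa N-R-(\kappa-1)(3\kappa+1)Q\qquad(\kappa\ge1), \tag{21}$$

$$\tilde R-\tilde N\ge R-\kappa N-\kappa^{-1}(1-\kappa)(3+\kappa)Q\qquad(\kappa\le1). \tag{22}$$

**Proof:** (a) Put $y=x-x_\lambda$ and $z=\lambda^2x_\lambda^Ty$. The Cauchy–Schwarz inequality gives $|z|\le\sqrt Q\,\|y\|_\lambda\le2Q$. Since $A^Tr_\lambda=\lambda^2x_\lambda$,

$$\|b-Ax\|^2=R-2z+\|Ay\|^2,\qquad \lambda^2\|x\|^2=N+2z+\lambda^2\|y\|^2 .$$

All three claims follow.

(b) The change of parameter replaces $\theta_i$ by $\kappa\theta_i/\Delta_i$ and $1-\theta_i$ by $(1-\theta_i)/\Delta_i$. Here $\Delta_i=1+(\kappa-1)\theta_i$ lies between $1$ and $\kappa$. Substitution in (4) gives (20).

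By (5), $d\tilde R/d\kappa=2\tilde Q/\kappa$ and $d(\tilde N/\kappa)/d\kappa=-2\tilde Q/\kappa^2$. Integrating with the bound (20), we get

$$\tilde R\le R+(\kappa^2-1)Q,\qquad \tilde N/\kappa\ge N-2(\kappa-1)Q\qquad(\kappa\ge1),$$

$$\tilde R\ge R-2(\kappa^{-1}-1)Q,\qquad \tilde N/\kappa\le N+(\kappa^{-2}-1)Q\qquad(\kappa\le1).$$

These imply (21) and (22). □

**Proof of Theorem 4.1:** (a) The inequality of arithmetic and geometric means gives

$$J_{\hat\lambda}(x_{k\pm1})\ge2\hat\lambda\Psi_{k\pm1}\ge2\hat\lambda\Psi_k=J_{\hat\lambda}(x_k).$$

The claim follows from Corollary 2.1 and (3).

Theorem 3.1 therefore applies to $x_k$ at $\hat\lambda$. Since $\|r_k\|=\hat\lambda\|x_k\|$, Lemma 4.1(a) yields

$$\|x_k-x_{\hat\lambda}\|_{\hat\lambda}^2\le4Q(\hat\lambda),\qquad |R(\hat\lambda)-N(\hat\lambda)|\le12Q(\hat\lambda). \tag{23}$$

(b) Evaluate $R=N$ and $Q$ at the fixed point $\lambda$, and put $\kappa=\hat\lambda^2/\lambda^2$. If $\kappa\ge1$, then (20), (21) and (23) give

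$$(\kappa-1)R\le\big[(\kappa-1)(3\kappa+1)+12\kappa^2\big]Q\le15\kappa^2Q .$$

If $\kappa\le1$, then (20), (22) and (23) give

$$\kappa(1-\kappa)R\le\big[(1-\kappa)(3+\kappa)+12\big]Q\le15Q .$$

In both cases $\tau(1-\tau)\le15Q/R=15q/4$.

Next, $\|\cdot\|_\lambda^2\le\max\{1,1/\kappa\}\|\cdot\|_{\hat\lambda}^2$. Hence (20) and (23) imply $\|x_k-x_{\hat\lambda}\|_\lambda\le2\sqrt Q/\tau$. Moreover,

$$x_{\hat\lambda}-x_\lambda=(1-\kappa)\lambda^2(A^TA+\hat\lambda^2I)^{-1}x_\lambda ,$$

so that

$$\|x_{\hat\lambda}-x_\lambda\|_\lambda\le\frac{|1-\kappa|}{\min\{1,\kappa\}}\sqrt Q=\Big(\frac1\tau-1\Big)\sqrt Q .$$

Adding the two bounds and using (6) completes the proof of (19).

(c) Now evaluate $R,N,Q$ at $\hat\lambda$, and put $G=R+N$. By (5), $\hat q\ge8Q/G$, so $Q<G/50$. By (23), both $R$ and $N$ are at least $G/2-6Q$. Inequalities (21) and (22), with base point $\hat\lambda$, give

$$\tilde N-\tilde R\ge N-19Q\ge G/2-25Q>0\qquad(\kappa=2),$$

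$$\tilde R-\tilde N\ge(R-19Q)/2>0\qquad(\kappa=1/2).$$

Hence $\tilde R=\tilde N$ for some $\kappa\in(1/2,2)$, and $\sqrt\kappa\,\hat\lambda$ is a fixed point. There, by (6) and (20),

$$\phi'=\frac{8\tilde Q}{\tilde R+\tilde N}\le\frac{32Q}{G}\le4\hat q. \qquad □$$

### 4.2 Agreement of the two methods

A stopping index need not exist, as Example 5.1 will show. Our second main result assumes that the discrete L-curve has one point on each leg of the corner.

**Theorem 4.2.** *Let $\lambda$ be a fixed point of $\phi$ with $q=\phi'(\lambda)\le1/30$. Suppose there are indices $i$ and $j$ such that*

$$\|x_i\|\ge\tfrac45\|x_\lambda\|,\quad\|r_i\|\ge\tfrac43\|r_\lambda\|,\qquad\quad
\|r_j\|\ge\tfrac45\|r_\lambda\|,\quad\|x_j\|\ge\tfrac43\|x_\lambda\| . \tag{24}$$

*Then there is a stopping index $k$ with $i<k<j$, and every such stopping index satisfies*

$$\Big|\frac{\Phi_k}{\lambda}-1\Big|\le3q,\qquad \tfrac14\sqrt q\le d(x_k)\le(1+8q)\sqrt q . \tag{25}$$

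*If (24) holds with $i=1$, then (25) holds for the index returned by the rule of [4].*

**Proof:** Put $X_h=\|x_h\|^2/\|x_\lambda\|^2$ and $Y_h=\|r_h\|^2/\|r_\lambda\|^2$ for $0\le h\le\ell$. Let $k_*$ minimize $d(x_h)$. By Theorem 3.1, Lemma 4.1(a), (3) and (6),

$$X_{k_*}\le1+2q\le\tfrac{16}{15},\qquad Y_{k_*}\le\tfrac{16}{15},\qquad X_{k_*}+Y_{k_*}\le2+q .$$

Monotonicity of the norms and (24) give $1\le i<k_*<j$. Furthermore,

$$\frac{\Psi_{k_*}}{\|r_\lambda\|\|x_\lambda\|}\le1+\frac q2<\frac{16}{15}\le\frac{\min\{\Psi_i,\Psi_j\}}{\|r_\lambda\|\|x_\lambda\|}.$$

So the minimum of $\Psi_h$ over $i\le h\le j$ is attained at an interior index, which is a stopping index.

Now let $k$ be any stopping index with $i<k<j$. By monotonicity, $X_k\ge16/25$ and $Y_k\ge16/25$. The number $\tau$ of Theorem 4.1 equals $\min\{X_k,Y_k\}/\max\{X_k,Y_k\}$. Part (a) of that theorem gives $J_{\Phi_k}(x_{k_*})\ge J_{\Phi_k}(x_k)=2\|r_k\|^2$. Dividing by $\|r_k\|^2$, we obtain

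$$2\le\frac{Y_{k_*}}{Y_k}+\frac{X_{k_*}}{X_k}\le\frac{16}{15}\cdot\frac{25}{16}\,(1+\tau),$$

that is, $\tau\ge1/5$.

By (19), $\tau(1-\tau)\le1/8$. This fails on $[0.2,\,0.85]$, so $\tau>0.85$. Then (19) gives $1-\tau\le4.5q$. Consequently,

$$\Big|\frac{\Phi_k}\lambda-1\Big|\le\tau^{-1/2}-1\le\frac{1-\tau}{2\tau}\le3q,\qquad
\frac{3-\tau}{2\tau}=1+\frac{3(1-\tau)}{2\tau}\le1+8q .$$

The upper bound for $d(x_k)$ follows from (19), and the lower bound from (2). If $i=1$, the smallest stopping index lies strictly between $i$ and $j$. □

Thus, under (24), the quotient $\Phi_k$ gives the fixed point with relative error at most $3q$, although LSQR has solved no Tikhonov problem.

**Remark 3:** For $h\ge k$, the projected Tikhonov solution $x_\lambda^{(h)}$ minimizes $\|x-x_\lambda\|_\lambda$ over $\mathcal K_h$, and $\mathcal K_h$ contains $x_k$. Under the hypotheses of Theorem 4.2 we therefore have

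$$\|x_\lambda^{(h)}-x_\lambda\|\le(1+8q)\sqrt q\,\|x_\lambda\|\qquad(h\ge k).$$

This bounds the quantity studied in [4, Theorem 2.1] without subspace angles or singular values.

### 4.3 General-form regularization

Consider the penalty $\|Lx\|$, with $\mathcal N(A)\cap\mathcal N(L)=\{0\}$. The standard-form transformation [17], as used in [4], is

$$\bar A=AL_A^\dagger,\qquad \bar b=b-Ax_N,\qquad x=L_A^\dagger\bar x+x_N,$$

where $L_A^\dagger$ is the $A$-weighted generalized inverse of $L$ and $x_N\in\mathcal N(L)$. We assume $\bar A^T\bar b\ne0$.

The Tikhonov solutions and LSQR iterates for $(\bar A,\bar b)$ lie in $\mathcal R(\bar A^T)\subset\mathcal R(L)$. On that subspace, $Lx=\bar x$ and $b-Ax=\bar b-\bar A\bar x$. Hence Theorems 3.1, 4.1 and 4.2 hold for general-form Tikhonov regularization and the preconditioned method P-LSQR of [4], with every solution norm $\|y\|$ replaced by $\|Ly\|$. They do not cover the method PROJ-L of [4], which uses a different Krylov subspace.

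## 5 Examples

Both examples take $\lambda=1$ and depend on a parameter $w>0$.

### 5.1 Sharpness of the upper bound

For $\sigma>1$ let

$$A=\begin{pmatrix}\sigma&0\\0&1\\0&0\end{pmatrix},\qquad 
b=\Big(\sigma,\ \sqrt w,\ \frac{\sigma\sqrt{\sigma^2-1}}{\sigma^2+1}\Big)^T .$$

The last entry makes $\lambda=1$ a fixed point. We have $\ell=2$ and

$$x_\lambda=\Big(\frac{\sigma^2}{\sigma^2+1},\frac{\sqrt w}2\Big)^T,\qquad
x_1=\frac{\sigma^4+w}{\sigma^6+w}\,(\sigma^2,\sqrt w)^T,\qquad x_2=(1,\sqrt w)^T .$$

As $\sigma\to\infty$,

$$R\to1+\frac w4,\qquad Q\to\frac w8,\qquad q\to\frac{2w}{4+w}.$$

Also $\|x_k-x_\lambda\|_\lambda^2\to w/2$ for $k=1,2$, while $\|x_0-x_\lambda\|_\lambda\to\infty$. Thus $\min_kd(x_k)/\sqrt q\to1$.

The limit of $q$ can be any number in $(0,2)$, so the upper bounds in (2) and (14) are sharp, even for arbitrarily small $q$. Since $\ell=2$, there is no stopping index. Hypothesis (24) therefore cannot simply be omitted.

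### 5.2 Sharpness for the stopping rule

Put $a=1/(1+w)$. For small $\varepsilon>0$ take the string with $\ell=4$ and

$$(t_1,\dots,t_5)=(\varepsilon^2,\ \varepsilon,\ a,\ 1,\ 1+\varepsilon),\qquad
(\zeta_1^2,\dots,\zeta_4^2)=\Big(\gamma,\ \varepsilon,\ \frac1{a(1-a)},\ \varepsilon^{-3}\Big).$$

Let $\varepsilon\to0$. The limits below are uniform for $\gamma\in[1/2,2]$.

The slope $p(0+)\le J_\lambda(x_2)$ is bounded, so $f(t_1)\to1$ and $f(t_2)\to1$. Also $\zeta_4^2f(t_4)\le p(t_4-)\le1$, so $f(t_4)\le\varepsilon^3$. Equation (11) at $t_3$ then gives $f(t_3)\to(1-a)/2$. From (8) and (13),

$$R\to1+\frac w4,\qquad N\to\gamma+\frac w4,\qquad Q\to\frac w8 .$$

By the intermediate value theorem we can choose $\gamma=\gamma(\varepsilon)\to1$ so that $\lambda=1$ is a fixed point. Again $q\to2w/(4+w)$.

Lemma 2.1 gives

$$\|x_1\|\to1,\qquad \|r_1\|\to\infty,\qquad \|r_4\|\to1,\qquad \|x_4\|\to\infty .$$

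For $w<4/59$ and small $\varepsilon$, the hypotheses of Theorem 4.2 therefore hold with $i=1$ and $j=4$, and the rule returns $k=2$ or $k=3$. By (10), $J_\lambda(x_k)\to2+w$ for both indices, while $J_\lambda(x_\lambda)\to2+w/2$. Hence $d(x_k)/\sqrt q\to1$. The leading constant in the upper bound for $d(x_k)$ in (25) cannot be lowered.

## 6 Conclusions

In exact arithmetic, the distance in the norm $\|\cdot\|_\lambda$ from a Tikhonov solution to the nearest LSQR iterate equals $\|\lambda x_\lambda'\|_\lambda$ within a factor of four, for every matrix and right-hand side. At a fixed point of $\phi$, the corresponding relative distance is of the exact order $\sqrt{\phi'(\lambda)}$. When $\phi'(\lambda)\le1/30$ and (24) holds, the stopping test of [4] finds such an iterate between the two legs and also recovers the fixed point to first order.

The lower bounds concern solution and residual together, and are not claimed for $\|x_k-x_\lambda\|$ alone. We have not determined the best lower constant in (14). It lies between $1/4$ and $1/2$, as the scalar problem $A=\sigma$, $b=1$, $\lambda=1$ shows when $\sigma\to\infty$. Without the condition $i=1$ in Theorem 4.2, we do not exclude a stop before the iteration reaches the horizontal leg.
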